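# Running Out of Steem: Tight Limits for the Curation of Random Posts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A post-voting system tries to sort $M$ posts by their total appeal to $N$ players, using only the players' votes. Kiayias, Livshits, Monteoliva Mosteiro and Thyfronitis Litos showed that Steemit does so when players of equal stake have time to vote for every post at full power. In their simulations the correct order appears only at the last moment. We determine how much any redesign of the feed can gain on the inputs of those simulations. Likabilities are independent and uniform, and each player votes honestly for the best of at most $k$ posts shown to her. We fix $k$ and let $M\to\infty$ with $N\gg\ln^3M$. After $xM$ votes per player, $0<x<1$, the longest correct prefix that a system can produce has length $M^{\varphi_k(x)+o(1)}$. We find $\varphi_k$ in closed form for every $k$. It ranges from $x$ for $k=1$ to $1-(1-x)^3$ for unlimited attention. After $cM/\ln M$ votes per player, the best probability of getting the first $t$ posts right tends to $(1-e^{-3kc/(k+2)})^t$, for fixed $t$. The matching systems may show different posts to different players. A single shared feed approaches the optimal exponent as $k$ grows.

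## 1 Introduction

Crowdsourced curation is meant to spare its users from reading everything. Each participant rates some of the posts, and the platform combines the ratings so that the best posts come first. A basic question is how much voting this requires.

Kiayias et al. [1] formalized the process as a *post-voting system* and analysed Steemit, a platform built on the Steem blockchain. In their model an honest player looks at a few posts, as many as her *attention span* allows. She votes for her favourite, with a weight equal to how much she likes it. The outcome is judged by its *ideal rank*, the number of leading positions that are correct. With equal stakes, Steemit sorts every input if each player can vote for all $M$ posts with fully regenerated Voting Power. With less time, some input gets the wrong top post. Simulations on random inputs show that even a successful run looks poor until it is almost over.

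These findings concern one mechanism. They leave open whether the trouble lies with Steemit, whose feed could be replaced, or with the information that honest votes contain. A better feed might abandon weak posts early and direct attention to promising ones.

**Our Contributions.** We settle this question asymptotically for the input distribution simulated in [1], independent uniform likabilities, when $N/\ln^3M\to\infty$. We keep the honest players of [1], with any fixed attention span $k$ or with unlimited attention. The platform may choose what each player sees, adaptively and at random, and may process the ballots in any way.

i) We prove a power law for the ideal rank. With $xM$ votes per player, $0<x<1$, the best rank achievable with high probability is $M^{\varphi_k(x)+o(1)}$, where
$$
\varphi_k(x)=
\begin{cases}
\dfrac{3k}{k+2}\,x, & x\le 1/k,\\[2mm]
1-\dfrac{k^3}{(k-1)^2(k+2)}\,(1-x)^3, & x>1/k.
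\end{cases}
\tag{1}
$$
Since $\varphi_k(x)<1$, no feed avoids the late rise in ideal rank seen in [1].

ii) We find the exact limiting probability with which the best system gets a fixed number of leading positions right. The relevant scale is $M/\ln M$ votes per player. Unlimited attention saves a factor of exactly three over attention span one.

iii) We compare Steemit with the optimum. For finite $k$ and any $x<1$, its ideal rank after $xM$ votes per player is bounded in probability. A different shared feed comes arbitrarily close to the optimal exponent when $k$ is large.

The main technical step is a sharp bound on the variance that adaptively requested honest ballots can remove. It rests on a potential function whose equality case gives a simple optimal rule: slide a window over the posts as Steemit does, and empty the window whenever the player casts a weak vote.

## 2 Related Work

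The model, the honest strategy and the ideal rank come from [1], which builds on earlier models of crowdsourced curation such as [2]. The theorem of [1] is a worst-case statement about Steemit. Random inputs are treated there by simulation, and no lower bound is given for other systems.

Finding the $t$ largest sums across $N$ lists is the top-$t$ aggregation problem of databases. With unlimited attention our model contains both of its access modes, sorted and random. For a fixed number of independent lists, Fagin [3] obtained an access cost of order $M^{1-1/N}t^{1/N}$, an expression that gives no saving once $N\gg\ln M$. Fagin, Lotem and Naor [4] proved instance optimality among algorithms that never err. Theobald, Weikum and Schenkel [5] discard candidates that are unlikely to qualify, and evaluate the saving experimentally. We give the optimal saving for many uniform lists when a small error probability is allowed.

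The closest results in spirit are in adaptive sparse recovery [6,7,8]. Malloy and Nowak [7] show that finding $s$ planted coordinates among $n$ takes order $\log s$ samples per coordinate sequentially, against $\log n$ non-sequentially. Our case $k=1$ is an analogue of this phenomenon. We borrow from this literature the idea of discarding most candidates early, and one of our systems adapts Wald's sequential test [9]. In our problem nothing is planted, and the targets are the extremes of a fixed finite table. For $k>1$, a ballot is a censored observation of several posts at once, which is the source of (1). Our lower bounds also do not need the assumption of [7] that coordinates are tested separately.

Observing the largest value in a chosen set, together with its index, has been studied in bandit problems by Wang, Chen and Vojnović [10]. There the values are drawn afresh in each round and the objective is regret. The Poisson limits and moderate deviation estimates [11] that we use are classical.

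## 3 Model

The following conventions hold throughout.

- $[n]=\{1,\dots,n\}$ and $L=\ln M$.
- Limits are taken as $M\to\infty$ with $N/L^3\to\infty$. A system is specified for each $M$. "With high probability" (w.h.p.) means with probability tending to 1.
- The span $k\in\{1,2,\dots\}\cup\{\infty\}$ is fixed. We write $\kappa=3k/(k+2)$, with $\kappa=3$ for $k=\infty$.
- $\varphi_k$ is given by (1), and $\varphi_\infty(x)=1-(1-x)^3$. Each $\varphi_k$ is continuous, increasing and concave on $[0,1]$, with $\varphi_k(x)\le\kappa x$.

### 3.1 Post list

**Definition 1 (Random Posts).** Player $i\in[N]$ has likability $l_{ij}$ for post $j\in[M]$. The $l_{ij}$ are independent and uniform on $[0,1]$. The *ideal score* of post $j$ is $\sum_i l_{ij}$.

Ideal scores are almost surely distinct, so the $t$ *best* posts are well defined.

**Definition 2 (Ideal Rank).** The ideal rank of a list is the largest $t\in\{0,\dots,M\}$ such that its first $t$ entries are the $t$ best posts, in decreasing order of ideal score.

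*Remark 1.* The formula displayed in [1] compares the first $t$ entries only with each other, which is vacuous for $t=1$. The proofs and the discussion there compare them with the remaining posts as well. We follow that usage.

### 3.2 Post Voting System

**Definition 3 (Span-$k$ System).** An execution has $R$ rounds, and each player is activated once per round. The system shows the activated player a *menu* of at most $k$ posts for which she has not yet voted. If the menu is nonempty, she casts a ballot naming her favourite post on it, with weight equal to its likability. At the end the system outputs a list, whose ideal rank we denote by $T$.

Menus, activation order and output may depend on earlier ballots and on coins independent of the likabilities. They do not depend on the likabilities in any other way.

**Definition 4 (Shared Feed).** A system has a *shared feed* if in each round there are one list and one number $s\le k$ such that every player's menu consists of the first $s$ posts of the list for which she has not voted.

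*Remark 2.* Steemit has a shared feed, sorted by score, with $s=k$. Its scores are functions of the ballots, so Definition 3 covers every choice of Steem Power and Voting Power parameters. We omit the rounds in which all players only wait for regeneration. Thus $R$ counts votes per player.

**Theorem 1.** *Fix $x\in(0,1)$ and $\varepsilon>0$. Let $R=\lfloor xM\rfloor$, let the posts be random, and let $N/L^3\to\infty$.*

1. *Every span-$k$ system has $T\le M^{\varphi_k(x)+\varepsilon}$ w.h.p.*
2. *Some span-$k$ system has $T\ge M^{\varphi_k(x)-\varepsilon}$ w.h.p.*
3. *Let $k$ be finite and let $r$ be an integer with $1\le r<kx$. Some span-$k$ system with a shared feed has $T\ge M^{\psi_{k,r}-\varepsilon}$ w.h.p., where*
$$\psi_{k,r}=1-\frac{(k-r)(k-r+1)(k-r+2)}{k(k+1)(k+2)}.$$
*For $r=\lceil kx\rceil-1$, this exponent tends to $\varphi_\infty(x)$ as $k\to\infty$.*

*Proof Sketch.* Given all ballots, the ideal scores remain independent. Suppose that the ballots remove a fraction $\theta$ of their variance. Then, among the many posts that look ordinary, one will turn out to lie about $\sqrt{2(1-\theta)L}$ standard deviations above the mean. Only about $M^\theta$ posts are better than it, so the correct prefix ends there. Conversely, ordinary-looking posts are unlikely to reach higher, and the few others can be read in full. A potential function shows that the largest possible $\theta$ is $\varphi_k(x)$. ∎

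Appendices A and B contain the complete argument. The next theorem concerns the very top of the list.

**Theorem 2.** *Fix $c>0$ and an integer $t\ge1$. Let $R=\lfloor cM/L\rfloor$, let the posts be random, and let $N/L^3\to\infty$.*

1. *Every span-$k$ system has $\limsup\Pr[T\ge t]\le(1-e^{-\kappa c})^t$.*
2. *For every $\varepsilon>0$, some span-$k$ system has $\liminf\Pr[T\ge t]\ge(1-e^{-\kappa c})^t-\varepsilon$.*

*Proof Sketch.* For all but a few posts $j$, the ballots multiply the chance that $j$ is exceptional by a factor $e^{\lambda_j}$. The variance bound keeps the average of the $\lambda_j$ above roughly $-\kappa c$. By convexity, the posts that the system passes over retain at least a share $e^{-\kappa c}$ of the Poisson process of highest scores. This share is attained by abandoning each post when its $\lambda_j$ reaches a common threshold. ∎

The details are in Appendix C. Both lower bounds use only that at most $NR$ ballots are cast in total, regardless of who casts them and when. Inspecting a likability is the same as casting a ballot on a menu of one post. We therefore also obtain a bound for arbitrary voting protocols.

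**Corollary 1.** *Let the posts be random and $N/L^3\to\infty$.*

1. *For every span, sorting the whole list with probability bounded away from zero takes at least $(1-o(1))M$ rounds.*
2. *Consider any protocol, with arbitrary ballots and communication, in which a likability becomes known only when its player inspects the post. If each player inspects at most $xM$ posts, for fixed $x\in(0,1)$, then $T\le M^{x+\varepsilon}$ w.h.p. for every fixed $\varepsilon>0$. If each inspects at most $cM/L$ posts, then $\Pr[T\ge t]\le(1-e^{-c})^t+o(1)$ for fixed $c$ and $t$.*

## 4 Comparison with Steemit

We now relate the theorems to the honest scenario simulated in [1]. We report no new experiments, and our limits are not numerical predictions for the lists of 70 or 100 posts used there.

Steemit stopped after a fraction $x<1$ of its votes is a system in the sense of Definition 3. By Theorem 1, $T/M\to0$ in probability at that moment, and the same holds under any other feed. On a linear scale, therefore, every system's ideal rank stays flat until the end. The differences between systems appear on a logarithmic scale. The table gives the optimal exponent, including the span $k=10$ used in [1].

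| $x$ | $k=1$ | $k=2$ | $k=10$ | $k=\infty$ |
|---|---|---|---|---|
| 0.05 | 0.050 | 0.075 | 0.125 | 0.143 |
| 0.25 | 0.250 | 0.375 | 0.566 | 0.578 |
| 0.50 | 0.500 | 0.750 | 0.871 | 0.875 |
| 0.75 | 0.750 | 0.969 | 0.984 | 0.984 |

For finite $k$, Steemit's exponent is zero. As in the proofs of [1], we assume that its sorting keeps posts of equal score in their existing order.

**Proposition 1.** *Let the posts be random, $k$ finite and $t\ge1$. After $R$ voting rounds, Steemit satisfies*
$$\Pr[T\ge t]\le\Big(\frac{R+k-1+t}{M}\Big)^t.$$
*Every span-$k$ system with a shared feed satisfies $\Pr[T\ge t]\le((kR+t)/M)^t$.*

The proof is in Appendix D. It follows that Steemit needs linearly many votes per player to find the best post with constant probability, whereas order $M/\ln M$ is optimal.

Shared feeds also have an abrupt transition for $2\le k<\infty$. For $x<1/k$ their ideal rank is bounded in probability. For every $x>1/k$ they reach the exponent $\psi_{k,1}=3/(k+2)$. This equals $\varphi_k(1/k)$, so the jump has exactly that height.

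## 5 Summary and Future Work

For uniform random posts and a large honest electorate, we have determined the best ideal rank exponent at every attention span, and the best success probability for a fixed number of top positions. Sorting everything requires almost all votes under any feed. Finding the best post requires a vanishing fraction of them, and a prefix of length $M^\theta$ requires the fraction $\varphi_k^{-1}(\theta)$.

The exact exponent of shared feeds for finite $k$ and $x>1/k$ remains open. It lies between the bounds in Statements 3 and 1 of Theorem 1. Our inputs also have no common quality component, so posts differ only through the accumulated tastes of individuals. Correlated likabilities would change the trade-off. Finally, our constructions assume honesty, and we have not studied how selfish players could exploit their elimination rules.

## Appendix A. The information in honest ballots

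Let $H$ be the history at some point of an execution, including all coins. If player $i$ has voted for post $j$, set $u_{ij}=0$. Otherwise let $u_{ij}$ be the least weight of a ballot that she cast on a menu containing $j$, or 1 if there is none. We call $u_{ij}$ a *cap*.

**Lemma 1.** *Given $H$, the likabilities not revealed by a vote are independent, and each such $l_{ij}$ is uniform on $[0,u_{ij}]$.*

*Proof.* We use induction on the ballots. The next player $i$ and her menu are determined by the history. A ballot for $j^*$ with weight $m$ says exactly that $l_{ij^*}=m$ and that $l_{ij}<m$ for the other posts on the menu. Conditioning a product of uniform distributions on these coordinatewise constraints gives the stated product. ∎

Define
$$S_j=\sqrt{\frac{12}{N}}\sum_i\Big(l_{ij}-\frac12\Big),\qquad Y_j=\mathbb E[S_j\mid H],\qquad v_j=1-\frac1N\sum_i u_{ij}^2,\qquad \bar v=\frac1M\sum_jv_j.$$
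The $S_j$ are the standardized ideal scores, and $v_j\in[0,1]$. By Lemma 1, given $H$ the $S_j$ are independent, with means $Y_j$ and variances $1-v_j$. The law of total variance and Jensen's inequality give
$$\mathbb E Y_j^2=\mathbb E v_j\le1,\qquad \mathbb E\Big(\sum_jY_j\Big)^2\le M.\tag{2}$$

**Lemma 2.** *Let $h:[0,1]\to\mathbb R$ be continuous and piecewise $C^1$, with $h(0)=0$. Let $m$ be the weight of the next ballot, and let $\Delta$ be the decrease that it causes in $\sum_{i,j}h(u_{ij})$. Then*
$$\mathbb E[\Delta\mid H]=\mathbb E[h(m)+m\,h'(m)\mid H].$$

*Proof.* Condition on $H$. Let $u_1,\dots,u_n$ be the caps on the menu, and let $\nu(s)$ count those exceeding $s$. The weight $m$ has distribution function $F(s)=\prod_j\min\{1,s/u_j\}$, and hence density $\nu(s)F(s)/s$.

The ballot lowers each cap to $\min\{u_j,m\}$ and then lowers the winner's cap from $m$ to 0. Thus
$$\Delta=h(m)+\int_0^1\nu(s)h'(s)\mathbf 1\{m<s\}\,ds.$$
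The expectation of the integral is $\int_0^1\nu(s)F(s)h'(s)\,ds=\mathbb E[m\,h'(m)]$. ∎

**Lemma 3 (Variance bound).** *Let $R<M$. After at most $NR$ ballots on menus of size at most $k$,*
$$\bar v\le\varphi_k(R/M)+\xi,\qquad\text{where }\ \mathbb E\xi=0\ \text{ and }\ \mathbb E\xi^2\le3/N.$$

*Proof.* For a parameter $u\in(0,1]$, let
$$h(s)=\begin{cases}s^2,&s\le u,\\ \kappa u^2-(\kappa-1)u^3/s,&s>u.\end{cases}$$
This function is continuous. Since $1\le\kappa\le3$, we have $0\le h'(s)\le2s$. So $h$ is nondecreasing and $h(s)\le s^2$. Moreover, $h(s)+sh'(s)$ equals $3s^2$ below $u$ and the constant $\kappa u^2$ above $u$.

Consider a menu of $n\le k$ posts. Given $H$ and $m\le u$, its likabilities are independent and uniform on intervals $[0,\min\{u_j,u\}]$. Then $m$ is stochastically dominated by the maximum of $n$ uniforms on $[0,u]$, so
$$\mathbb E[3m^2\mid H,\ m\le u]\le\frac{3n}{n+2}u^2\le\kappa u^2.$$
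By Lemma 2, every ballot satisfies $\mathbb E[\Delta\mid H]\le\kappa u^2$.

Let $\Delta_1,\dots,\Delta_{NR}$ be the successive decreases, padded with zeros, and put
$$\xi=\frac1{NM}\sum_{a=1}^{NR}\big(\Delta_a-\mathbb E[\Delta_a\mid\text{past}]\big).$$
We have $0\le\Delta_a\le M$ and $\mathbb E\Delta_a\le3$, so $\mathbb E\Delta_a^2\le3M$. Martingale differences are centred and orthogonal. Hence $\mathbb E\xi=0$ and $\mathbb E\xi^2\le3R/(NM)\le3/N$.

All caps start at 1. With $x=R/M$ we obtain
$$1-\bar v\ \ge\ \frac1{NM}\sum_{i,j}h(u_{ij})\ \ge\ h(1)-\kappa u^2x-\xi\ =\ \kappa u^2(1-x)-(\kappa-1)u^3-\xi.$$
It remains to choose $u$.

- If $x\le1/k$, take $u=1$. The right side is $1-\kappa x-\xi$.
- If $k$ is finite and $x>1/k$, take $u=k(1-x)/(k-1)$. The right side is $\frac{k-1}{k+2}u^3-\xi$.
- If $k=\infty$, take $u=1-x$. The right side is $(1-x)^3-\xi$.

In each case this is $1-\varphi_k(x)-\xi$. ∎

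We also need Cramér's theorem for bounded summands that need not be identically distributed. Let $\Psi$ be the standard normal upper tail, so that $\Psi(y)\sim e^{-y^2/2}/(y\sqrt{2\pi})$.

**Fact 1 (Cramér–Feller [11]).** *There is an absolute constant $C$ with the following property. Let $X_1,\dots,X_N$ be independent and centred, with $|X_i|\le1$ and total variance $B^2$. If $y\ge0$ and $C(1+y)^3\le B$, then*
$$\left|\frac{\Pr[\sum_iX_i>yB]}{\Psi(y)}-1\right|\le\frac{C(1+y)^3}{B}.$$

We always apply this with $B^2=\Omega(N)$ and $y=O(\sqrt L)$, so the ratio tends to 1 uniformly. In particular, for fixed $\theta\in(0,1)$,
$$\#\{j:S_j>\sqrt{2(1-\theta)L}\}\ \text{ is binomial with mean }M^{\theta+o(1)}.\tag{3}$$

## Appendix B. Proof of Theorem 1: the power law

**Statement 1.** Write $\varphi=\varphi_k(x)$. Choose $\delta>0$ with $4\delta<\min\{\varepsilon,1-\varphi\}$, and set
$$t=\lceil M^{\varphi+4\delta}\rceil,\qquad z=\sqrt{2(1-\varphi-3\delta)L}.$$
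By (3), w.h.p. fewer than $t$ posts have $S_j>z$. In that case $T\ge t$ forces all of them into the first $t$ positions of the output. We show that w.h.p. one of them lies elsewhere.

Let $H$ be the final history. By Lemma 3, w.h.p. $\bar v\le\varphi+\delta$. Then at least a fraction $\delta/(\varphi+2\delta)\ge\delta$ of the posts have $v_j\le\varphi+2\delta$. By (2), the expected number of posts with $|Y_j|>L^{1/4}$ is at most $M/\sqrt L$. Since $t=o(M)$, the set
$$G=\{j\text{ outside the first }t\text{ positions}:\ v_j\le\varphi+2\delta,\ |Y_j|\le L^{1/4}\}$$
has at least $\delta M/2$ elements w.h.p.

The set $G$ is determined by $H$. By Lemma 1 and Fact 1, uniformly for $j\in G$,
$$\Pr[S_j>z\mid H]\ge(1-o(1))\,\Psi\!\left(\frac{z+L^{1/4}}{\sqrt{1-\varphi-2\delta}}\right)=M^{-\frac{1-\varphi-3\delta}{1-\varphi-2\delta}+o(1)}.$$
The fraction in the exponent is a constant below 1. So when $|G|\ge\delta M/2$, the sum of these probabilities tends to infinity. The events are conditionally independent, and hence w.h.p. one occurs. Thus $T<t$ w.h.p., which proves the statement.

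The two constructions share their final step. Call a first phase *local* if each player's menus depend only on her own ballots, the round number, and coins drawn independently for her.

**Lemma 4 (Shortlisting).** *Suppose that a local first phase takes at most $x'M$ rounds, for a constant $x'<x$. Suppose that at its end $\mathbb Ev_j\to\theta\in(0,1)$, uniformly over $j$ outside a fixed set $E$ of $o(M)$ posts. Then it can be completed, using a shared feed of span 1 and at most $\lfloor xM\rfloor$ rounds in total, so that $T\ge M^{\theta-\delta}$ w.h.p. for every fixed $\delta>0$.*

*Proof.* We may assume $\delta<\theta$. Let $H$ be the history after the first phase. Run Finish (Appendix E) on $A=E\cup\{j:Y_j>L^{1/4}\}$. By (2), $\mathbb E|A|=o(M)$, so w.h.p. the remaining rounds suffice.

By Lemma 1, $\mathbb E[l_{ij}\mid H]$ is either $l_{ij}$ or $u_{ij}/2$. By locality it depends only on player $i$'s likabilities and coins. So $S_j-Y_j$ is $\sqrt{12/N}$ times a sum of $N$ independent centred variables bounded by 1, and its variance is $1-\mathbb Ev_j$.

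Put $z=\sqrt{2(1-\theta+\delta/2)L}$. For $j\notin E$, Fact 1 gives
$$\Pr[j\notin A,\ S_j>z]\le\Pr[S_j-Y_j>z-L^{1/4}]=M^{-\frac{1-\theta+\delta/2}{1-\theta}+o(1)}=o(1/M).$$
Thus w.h.p. all posts with $S_j>z$ belong to $A$, and Finish places them first in the correct order. By (3), w.h.p. there are at least $M^{\theta-\delta}$ of them. ∎

**Statement 2, finite $k$.** Choose $x'\in(0,x)$ with $\varphi_k(x')>\varphi_k(x)-\varepsilon/2$. Let $u=1$ if $x'\le1/k$, and $u=k(1-x')/(k-1)$ otherwise. Run Flush$(u)$ for $\lfloor x'M\rfloor$ rounds. This phase is local, so by Lemma 4 it suffices to show $\mathbb Ev_j\to\varphi_k(x')$.

Fix a player $i$. Read her likabilities in her private order, and extend them to an infinite independent uniform sequence. Call a value *low* if it is at most $u$. Cut the sequence into consecutive blocks, each ending at its $k$-th low value. The blocks are independent and identically distributed, and the length $\Lambda$ of a block has mean $k/u$.

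Flush processes one block at a time. While the window contains a value above $u$, the player votes for such a value and one new post enters. Once the window consists of $k$ low values, she votes for the largest of them, $m$, and the window is emptied.

A block therefore takes $\Lambda-k+1$ ballots and leaves $k-1$ posts with cap $m$. Here $m$ is the maximum of $k$ uniforms on $[0,u]$. The block decreases $\sum_ju_{ij}^2$ by $\Lambda-(k-1)m^2$, which has mean
$$d=\frac ku-\frac{k(k-1)}{k+2}u^2.$$

The process stops when it runs out of posts or rounds. By the strong law of large numbers it completes $(\beta+o(1))M$ blocks, where
$$\beta=\min\Big\{\frac uk,\ \frac{x'}{k/u-k+1}\Big\},$$
and the unfinished block has length $o(M)$. Hence $\frac1M\sum_j(1-u_{ij}^2)\to\beta d$.

- If $x'\le1/k$, then $\beta=x'$ and $d=\kappa$.
- If $x'>1/k$, both terms in the minimum equal $u/k$, and $\beta d=1-\frac{k-1}{k+2}u^3$.

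In both cases $\beta d=\varphi_k(x')$. The private orders are uniformly random, so $\mathbb Ev_j$ does not depend on $j$. Bounded convergence gives $\mathbb Ev_j\to\varphi_k(x')$.

**Statement 3.** Run Groups$(r)$. It is local, has a shared feed, and takes at most $(r/k)M$ rounds, where $r/k<x$. In each group a player votes for her $r$ favourite posts. The other $k-r$ posts get as their cap the $r$-th largest of $k$ uniforms. This has the $\mathrm{Beta}(k-r+1,r)$ distribution. So every post in a group has
$$\mathbb Ev_j=1-\frac{k-r}{k}\cdot\frac{(k-r+1)(k-r+2)}{(k+1)(k+2)}=\psi_{k,r}.$$
Apply Lemma 4, with $E$ the set of fewer than $k$ leftover posts. Finally, $r/k\to x$ implies $\psi_{k,r}\to1-(1-x)^3$. Taking a large finite span therefore also proves Statement 2 for $k=\infty$. ∎

## Appendix C. Proof of Theorem 2: the top of the list

We write $o_P(1)$ for a quantity tending to 0 in probability. Define $z$ by $M\Psi(z)=1$, so that $z^2=(2+o(1))L$. Put
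$$\lambda_j=zY_j-z^2v_j/2,\qquad X_j=z(S_j-z).$$
Call post $j$ *quiet* if $z^2v_j\le\sqrt z$ and $|zY_j|\le\sqrt z$.

**Lemma 5.** *Let $G$ be a set of quiet posts determined by $H$. Suppose that $\frac1M\sum_{j\in G}e^{\lambda_j}$ tends in probability to a constant $q\in(0,1)$. Then the probability that $G$ contains none of the $t$ best posts tends to $(1-q)^t$.*

*Proof.* Fix $w\in\mathbb R$. A quiet post has $v_j\le z^{-3/2}$ and $|Y_j|\le z^{-1/2}$, so
$$y:=\frac{z+w/z-Y_j}{\sqrt{1-v_j}}=z+\frac{w-\lambda_j}{z}+O(z^{-2}).$$
Since $\lambda_j=O(\sqrt z)$, we have $y/z\to1$ and $y^2/2=z^2/2+w-\lambda_j+O(1/z)$. By Fact 1, uniformly over quiet posts,
$$\Pr[X_j>w\mid H]=(1+o(1))\,e^{\lambda_j-w}/M.\tag{4}$$
The same calculation with the empty history gives $\Pr[X_j>w]=(1+o(1))e^{-w}/M$.

Let $f$ and $g$ be finite nonnegative combinations of indicators of half-lines $(w,\infty)$. Write
$$f[A]=\sum_{j\in A}f(X_j),\qquad I(f)=\int_{\mathbb R}(1-e^{-f(w)})e^{-w}\,dw.$$
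The function $1-e^{-f}$ is also a finite combination of such indicators. So (4) gives, for quiet $j$,
$$\mathbb E[1-e^{-f(X_j)}\mid H]=(I(f)+o(1))\,e^{\lambda_j}/M.$$
These terms tend to zero uniformly, because $e^{\lambda_j}\le e^{\sqrt z}=M^{o(1)}$. By conditional independence, $\mathbb E[e^{-f[G]}\mid H]\to e^{-qI(f)}$ in probability. Using conditional independence once more,
$$\mathbb E\,e^{-f[G]-g[G^c]}=e^{-qI(f)}\,\mathbb E\,e^{-g[G^c]}+o(1).\tag{5}$$

For $f=g$, the left side tends to $e^{-I(g)}$, since the $X_j$ are unconditionally independent. Hence $\mathbb Ee^{-g[G^c]}\to e^{-(1-q)I(g)}$. For general $f$ and $g$, (5) therefore tends to $e^{-qI(f)-(1-q)I(g)}$.

This is the joint Laplace transform of two independent Poisson processes, with intensities $qe^{-w}dw$ and $(1-q)e^{-w}dw$. So the counts of $(X_j)_{j\in G}$ and $(X_j)_{j\notin G}$ in half-lines converge jointly to the counts of these processes. In particular, the largest $X_j$ in $G$ and the $t$-th largest outside $G$ converge jointly in distribution, and their limits are almost surely different.

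In the superposition of the two processes, each point independently belongs to the second with probability $1-q$. The $t$ highest points all do so with probability $(1-q)^t$. ∎

**Statement 1.** Let $H$ be the final history. Lemma 3, the bound $\varphi_k(x)\le\kappa x$ and $z^2/\sqrt N\to0$ give
$$z^2\bar v/2\le\kappa c+o_P(1),\qquad \mathbb E\,\frac1M\sum_j(zY_j)^2=z^2\,\mathbb E\bar v=O(1).\tag{6}$$
Let $K$ be the set of quiet posts outside the first $t$ positions of the output. By (6) and Markov's inequality, the expected fraction of posts that are not quiet is $O(z^{-1/2})$. So $|K|/M=1-o_P(1)$.

By (2), $\frac1M\sum_jzY_j=o_P(1)$. By (6) and the Cauchy–Schwarz inequality, $\frac1M\sum_{j\notin K}|zY_j|=o_P(1)$. Therefore the average of $\lambda_j$ over $K$ is at least $-\kappa c-o_P(1)$. Jensen's inequality yields
$$\frac1M\sum_{j\in K}e^{\lambda_j}\ge q-o_P(1),\qquad q:=e^{-\kappa c}.$$

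Add posts of $K$ to a set $G$, in index order, until $\frac1M\sum_{j\in G}e^{\lambda_j}\ge q$ or $K$ is exhausted. Each term is at most $e^{\sqrt z}/M=o(1)$, so the sum tends to $q$ in probability. If $T\ge t$, then $G$ contains none of the $t$ best posts. Lemma 5 completes the proof.

**Statement 2.** We may assume that $k$ is finite, since for $k=\infty$ a large finite span brings $\kappa$ arbitrarily close to 3. Choose $0<c_1<c_2<c_3<c$ with $(1-e^{-\kappa c_1})^t>(1-e^{-\kappa c})^t-\varepsilon$. Set
$$\gamma=\kappa c_1,\qquad n_0=\lfloor Nz^{-3/2}\rfloor.$$
Run Eliminate$(\gamma,n_0)$ for $\lfloor c_3M/L\rfloor$ rounds. Then run Finish on the posts that were not dropped.

Every nonempty menu of Eliminate consists of $k$ posts that are new to the player. So successive ballots are generated by independent $k$-tuples of uniforms. A ballot changes $\lambda_j$, for each post on the menu, by at most
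$$\eta=z\sqrt{3/N}+z^2/(2N)=O(z/\sqrt N)=o(1)$$
in absolute value.

The expected change in $Y_j$ is zero. The expected decrease in the sum of the $k$ squared caps is $k-(k-1)k/(k+2)=\kappa$. By symmetry, the expected change in $\lambda_j$ is $-\mu$, where $\mu=\kappa z^2/(2kN)$.

*Few ballots are cast.* Let $n_1=\lceil c_2NM/L\rceil$. The changes in $\sum_j\lambda_j$ at successive ballots are independent and identically distributed. Extend this sequence if the phase ends early. The sum of its first $n_1$ terms has mean $-n_1k\mu=-(\kappa c_2+o(1))M$ and variance at most $n_1k^2\eta^2=O(M)$. But the dropping rule keeps $\sum_j\lambda_j\ge-(\kappa c_1+\eta)M$ at all times. By Chebyshev's inequality, w.h.p. fewer than $n_1$ ballots are cast.

*Few posts stay active.* Suppose that some $k$ posts are still active at the end of the phase. Each was shown to fewer than $n_0$ players, so at least $N-kn_0$ players saw none of them. These players received a nonempty menu in every round. They alone cast $(N-kn_0)\lfloor c_3M/L\rfloor$ ballots, which is at least $n_1$ for large $M$. Hence w.h.p. fewer than $k$ posts stay active.

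*Few posts are retained.* The changes in a given $\lambda_j$ at its successive showings are independent, have mean $-\mu$, and lie in $[-\eta,\eta]$. A retained post has $\lambda_j>-\gamma$ after $n_0$ showings. We have $n_0\mu=\Theta(\sqrt z)$ and $n_0\eta^2=O(\sqrt z)$. By Hoeffding's inequality, a post is retained with probability at most
$$\exp\Big(-\frac{(n_0\mu-\gamma)^2}{2n_0\eta^2}\Big)=e^{-\Omega(\sqrt z)}=o(1/L).$$

Thus w.h.p. all but $o(M/L)$ posts are dropped, and Finish fits into the remaining rounds.

Let $H$ be the history at the end of Eliminate, and let $G$ be the set of dropped posts. Each $j\in G$ satisfies $-\gamma-\eta\le\lambda_j\le-\gamma$ and $v_j\le n_0/N\le z^{-3/2}$. Consequently $|zY_j|\le\gamma+\eta+\sqrt z/2\le\sqrt z$ for large $M$, so $j$ is quiet. Lemma 5 applies with $q=e^{-\gamma}$.

If Finish completes and $G$ contains none of the $t$ best posts, then $T\ge t$. Therefore $\liminf\Pr[T\ge t]\ge(1-e^{-\kappa c_1})^t$. ∎

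## Appendix D. Proof of Proposition 1

Suppose that at most $n$ posts ever appear on a menu. Order these posts by first appearance, breaking ties by index. Append the unseen posts in the order of the output. Each post receives its place before any of its likabilities has influenced the execution. So in this order the ideal scores are still independent and identically distributed.

If $T\ge t$, the $t$ best posts all lie in the first $n+t$ places. This has probability at most $((n+t)/M)^t$.

Under a shared feed, nobody has voted for a previously unseen post. Such a post can enter a menu only if it is among the first $k$ unseen posts of that round's list. Hence we may take $n=kR$.

For Steemit we may take $n=R+k-1$, as observed in [1]. Inductively, before voting round $r$ all votes lie among the initial first $k+r-2$ posts. The later posts have score zero and keep their places. Each player has voted for $r-1$ posts, so her menu lies among the initial first $k+r-1$. ∎

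## Appendix E. Post voting system procedures

**Algorithm 1: Flush$(u)$.** For each player, draw an independent uniformly random order of the posts and start with an empty window. When she is activated:

1. Fill her window up to $k$ posts with the next unseen posts in her order. If too few remain, give her empty menus for the rest of the phase.
2. Show the window as her menu, and remove from it the post she votes for.
3. If the weight of her ballot is at most $u$, empty the window.

**Algorithm 2: Groups$(r)$.** Form $\lfloor M/k\rfloor$ disjoint groups of $k$ posts. For each group in turn:

1. Place the group at the top of the shared feed.
2. Run $r$ rounds, with $s=k,k-1,\dots,k-r+1$.

**Algorithm 3: Eliminate$(\gamma,n_0)$.** All posts start as *active*. When a player is activated:

1. Show her $k$ active posts that she has never been shown. If there are fewer than $k$, show an empty menu.
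2. Update $\lambda_j$ for each post $j$ on the menu.
3. For each such $j$, if $\lambda_j\le-\gamma$, change its status to *dropped*. Otherwise, if it has now been shown to $n_0$ players, change its status to *retained*.

**Algorithm 4: Finish$(A)$.**

1. If fewer than $|A|$ rounds remain, output an arbitrary list and stop.
2. Place $A$ at the top of the shared feed and run $|A|$ rounds with $s=1$. Every player has then voted for every post of $A$.
3. Output $A$ in decreasing order of total ballot weight over the whole execution, which equals the ideal score, followed by the other posts.
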